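# Overhearing in Multi-Hop Gaussian Networks: Four Complete Hops Suffice for the Cut-Set Degrees of Freedom at Almost All Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-band overhearing in Gaussian networks with $K$ unicast flows. Nodes are full-duplex and have one antenna. The gains are real, constant and globally known, and our results hold for almost all of their values. If the flows must cross four fully connected hops in series, we show that the degrees-of-freedom (DoF) region equals the cut-set region. The rest of the network, including who overhears whom, is arbitrary, and links may be reciprocal. In a chain of fully connected hops where nodes overhear only the next layer, two hops suffice.

We also show that overhearing can increase the DoF without opening new routes. Consider the $K\times K\times K$ network with $K\ge3$, mutually interfering relays, non-reciprocal gains and silent destinations. Its sum DoF is at most $K-1/9$ if the sources overhear only the relays, and equals $K$ if they overhear one another. The main tool is a coding scheme that gives each link of a memoryless network its own programmable echo.

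## I. Introduction

Feedback leaves the capacity of a memoryless point-to-point channel unchanged [1], but gives unbounded gains in interference channels [2]. Such gains remain possible when the feedback must itself cross an interference channel [3], [4]. Chen, Özgür and Diggavi [5] pointed out that multi-hop networks have a built-in source of feedback, since a node can listen to the nodes that forward its data. They analyzed a deterministic network with two flows and two hops, the second of which is free of interference.

In that model only the sources overhear, and they have nothing else to receive. In a longer network operating in one band, a relay hears the preceding layer, its own layer and the following layer in a single sum. The overheard signals are then interference as well as feedback. This paper asks for their net effect on the DoF.

Most exact DoF results for multi-hop multi-flow networks assume that these signals are absent. This is the case for the $2\times2\times2$ network [6], layered fading networks [7], layered two-unicast networks [8], and the theorem of Shomorony and Avestimehr that fully connected layered networks with at least two hops meet the cut-set bound [9] (see [10] for partial connectivity). For two flows, Gou, Wang and Jafar [11] showed that links between the relays of the $2\times2\times2$ network cost no DoF. For general reciprocal networks, Kannan and Viswanath [12] come within a factor $O(\log K)$ of the cut-set bound. When every node hears every other node, relaying and feedback do not improve on the $K/2$ DoF of the interference channel [13].

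Our main contribution is the exact DoF region, for any $K$ and almost all gains, of every network whose flows cross four fully connected hops in series. The other parts of the network may be arbitrary directed graphs, and backward links may span any distance. The region is the cut-set region. In these networks overhearing therefore costs no DoF, and its entire DoF benefit is the creation of new routes.

With only two hops, feedback has a further role, and it matters which transmissions are overheard. For $K\ge3$, interference between the $K$ relays makes $K$ DoF impossible when the destinations are silent and the sources overhear only relays. If all relays hear one another and all sources do too, with non-reciprocal gains, the sources can cancel this interference and $K$ DoF are achievable.

Our schemes build on real interference alignment [14]. They also use the idea of making one hop look like the inverse of another, which is due to [7] for fading gains and [9] for constant gains. That idea handles the first arrival of each signal, but overhearing produces an infinite tail of later arrivals. The new ingredient is to let nodes differentiate their past signals with respect to the channel gains. This attaches a freely chosen causal echo to every link, and we use these echoes to cancel the tail.

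Section II gives the model and Section III the results. Section IV illustrates the schemes, and Section V proves the outer bounds. Section VI concludes, and the appendix contains the full achievability proofs.

## II. System model

A network is a finite directed graph with $2K$ distinct terminals $S_1,\dots,S_K,D_1,\dots,D_K$. At time $t$, node $v$ receives

$$Y_v[t]=\sum_{u\to v}h_{uv}X_u[t]+Z_v[t],$$

where the noises are independent standard Gaussians. The signal $X_v[t]$ is a function of $Y_v[1],\dots,Y_v[t-1]$ and, if $v=S_k$, of a message $W_k$ intended for $D_k$. The messages are independent and uniform, and every node has average power at most $P$.

The real gains are constant and known to all nodes. Any chosen pairs of opposite links may be *tied*, meaning that $h_{uv}=h_{vu}$. This models reciprocity. We write $h\in\mathbb R^m$ for the vector of free gains, and "almost all" refers to Lebesgue measure on $\mathbb R^m$.

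Achievable rates are defined as usual. The DoF region $\mathcal D$ is the closure of the set of limits of $(R_1,\dots,R_K)/(\frac12\log P)$ along achievable rates as $P\to\infty$. It is convex by time sharing.

For $\mathcal I\subseteq\{1,\dots,K\}$, let $\kappa(\mathcal I)$ be the largest number of node-disjoint paths from $S_{\mathcal I}=\{S_k:k\in\mathcal I\}$ to $D_{\mathcal I}$. The paths may use any links and may join sources to destinations in any pairing. The cut-set region is

$$\mathcal D_{\rm cut}=\Big\{d\ge0:\ \sum_{k\in\mathcal I}d_k\le\kappa(\mathcal I)\ \text{ for all }\mathcal I\Big\}.$$

A *complete hop* is given by a set $\Omega$ of nodes containing all sources and no destination, such that the links leaving $\Omega$ are exactly $U\times U'$ for some nonempty $U\subseteq\Omega$ and $U'\subseteq\Omega^c$. Links entering $\Omega$ are unrestricted. Complete hops $(\Omega_i,U_i,U_i')$ are *in series* if $\Omega_i\cup U_i'\subseteq\Omega_{i+1}$ for each $i$.

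The basic example is an *$L$-hop chain*. Its nodes form layers $\mathcal V_0,\dots,\mathcal V_L$, where $\mathcal V_0$ is the set of sources and $\mathcal V_L$ the set of destinations. All links from $\mathcal V_{\ell-1}$ to $\mathcal V_\ell$ are present. Every other link is an *overhearing link*, which goes from a layer to the same layer or an earlier one. A chain has $L$ complete hops in series, and its cut-set region is given by $0\le d_k\le1$ and $\sum_kd_k\le\min_\ell|\mathcal V_\ell|$.

## III. Main results

The first statement is the usual cut-set bound in graph form.

**Theorem 1 (Outer bound).** For every network and all gains, $\mathcal D\subseteq\mathcal D_{\rm cut}$.

**Theorem 2 (Inner bound).** For almost all gains, $\mathcal D\supseteq\mathcal D_{\rm cut}$ in each of the following cases.

- **(a)** The network has four complete hops in series.
- **(b)** The graph is bipartite, the sources lie on a common side, and the destinations lie on a common side. There are two complete hops in series, with $U_1$ and $U_2$ on opposite sides.
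- **(c)** The network is a chain with $L\ge2$. All links within $\mathcal V_0$ and all links within $\mathcal V_1$ are present and untied.

**Corollary 1 (DoF region).** Under (a), (b) or (c), $\mathcal D=\mathcal D_{\rm cut}$ for almost all gains.

Case (b) includes every chain with $L\ge2$ in which nodes overhear only the next layer, which is the kind of overhearing considered in [5].

*Remark 1.* Under (a), adding links that leave none of the four sets $\Omega_i$ preserves the hypothesis and cannot decrease $\kappa$. For almost all gains, such links therefore never shrink $\mathcal D$. That backward links can be essential for multiple unicast was observed in [15]. Under (a), Corollary 1 gives their exact value in DoF.

The next result treats two hops when the sources do not hear one another.

**Theorem 3 (Outer bound, two hops).** Consider a two-hop chain with $K\ge3$ flows and $K$ relays, at least one of which overhears another. Suppose that no link joins two sources and no link leaves a destination. Then, for any set of links from relays to sources and almost all gains, every $d\in\mathcal D$ satisfies $\sum_kd_k\le K-1/9$.

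**Corollary 2 (Gain from overhearing).** Consider a two-hop chain with $K\ge3$ flows, $K$ relays that all hear one another, untied gains, and no links leaving the destinations. For almost all gains, the sum DoF is at most $K-1/9$ if the sources overhear only relays. It equals $K$ if the sources also all overhear one another.

*Remark 2.* The two networks in Corollary 2 have the same cut-set region, so the gain does not come from routing. Listening sources were used in [16] to reach $K/2$ DoF in small interference channels with limited diversity. Here they change the optimal DoF.

*Remark 3.* One complete hop is not enough even in a bipartite graph, since the interference channel has at most $K/2$ DoF [13]. By Theorem 3, "four" in (a) cannot be replaced by "two". We do not know whether it can be replaced by "three".

## IV. Sketches of the achievability proof

This section explains the schemes informally. The proofs are in the appendix.

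### A. Programming an echo

In real interference alignment, a transmitted symbol is an integer polynomial in the gains, and a receiver decodes the polynomial $\sum_uh_{uv}x_u$. A node that knows a polynomial can differentiate it.

Let $\epsilon$ denote a unit delay, let $\partial=\partial/\partial h_e$ for one link $e$, and let $c$ be rational. Suppose that all transmitters apply the causal filter $\exp(-c\epsilon\partial)$ and all receivers apply $\exp(c\epsilon\partial)$. As operators,

$$\exp(c\epsilon\partial)\,h_e\,\exp(-c\epsilon\partial)=h_e+c\epsilon .$$

Thus link $e$ acquires an echo while the other free gains are unchanged. A general Taylor shift assigns arbitrary echoes to all links at once.

We use time slots in pairs, called sub-slots $0$ and $1$, and from now on $\epsilon$ is a delay of one pair. Each link gets one *virtual gain* per sub-slot, which is a power series in $\epsilon$. Within a sub-slot, the constant terms of the virtual gains must be generic. Between the two sub-slots they may satisfy algebraic relations.

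### B. Using overhearing among the sources

Take the $K\times K\times K$ network. Let $H$ and $G$ be the virtual gains of its two hops. Let $E_0$, $E_1$ and $B$ be those of the source-to-source, relay-to-relay and relay-to-source links. Each matrix is block diagonal, with one block per sub-slot.

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ exchange the sub-slots. Relays and sources forward what they hear through $\epsilon J$, and the sources add their data $s$:

$$\xi_R=\epsilon J(H\xi_S+E_1\xi_R),\qquad \xi_S=s+\epsilon J(E_0\xi_S+B\xi_R).$$

Eliminating $\xi_S$ gives

$$\big[(J-\epsilon E_0)H^{-1}(J-\epsilon E_1)-\epsilon^2B\big]\xi_R=\epsilon Js .$$

The destinations receive $G\xi_R$, so we would like $G$ to equal the bracket. The only obstacle is the term $-\epsilon(E_0H^{-1}J+JH^{-1}E_1)$, which is not block diagonal. The feedback through $E_0$ removes it if we choose

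$$E_0=-JH^{-1}E_1JH,\qquad G=JH^{-1}J+\epsilon^2(E_0H^{-1}E_1-B).$$

In each sub-slot, the constant terms of $G$ and $E_0$ are determined using $H$ and $E_1$ from the other sub-slot. Each sub-slot therefore remains generic.

### C. Handling arbitrary overhearing

In a general network we activate a smallest system of disjoint paths. We choose node delays so that the earliest arrivals cross each complete hop only once. Two of the complete hops remove the interference among these arrivals. The later arrivals form $2\times2$ block matrices indexed by sub-slot. Four complete hops give enough echo parameters to cancel all four blocks, one power of $\epsilon$ at a time.

## V. Proof of the outer bounds

### A. Proof of Theorem 1

By Menger's theorem, some set $C$ of $\kappa(\mathcal I)$ nodes meets every path from $S_{\mathcal I}$ to $D_{\mathcal I}$. Let $\Omega$ consist of $S_{\mathcal I}$ and all nodes reachable from $S_{\mathcal I}\setminus C$ by paths avoiding $C$. Then $\Omega$ contains no node of $D_{\mathcal I}$.

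Every link leaving $\Omega$ starts in $C\cap S_{\mathcal I}$ or ends in $C\setminus S_{\mathcal I}$. The matrix of these links therefore has rank at most $|C|$. The cut-set bound [17] gives $\sum_{k\in\mathcal I}R_k\le\frac{|C|}2\log P+O(1)$. ∎

### B. Proof of Theorem 3

We couple six runs of one code and bound the entropy of their relay signals in two ways.

Let $X_S$ and $X$ be the signals sent by the sources and the relays. The relays, destinations and sources receive, respectively,

$$Y=HX_S+EX+Z,\qquad Y_D=GX+Z_D,\qquad Y_S=BX+Z_S .$$

Signals without a time index are sequences of the block length $n$. Number the relays so that relay 2 overhears relay 1.

Put $\Lambda=\frac n2\log P$ with $P\ge2$, and define $\delta$ by $n\sum_kR_k=(K-\delta)\Lambda$. For a sequence of codes with vanishing error probability, $\lesssim$ means an inequality up to $cn$ for all large $n$, with $c$ independent of $P$. Write $\bar X=\lfloor X\rfloor$, and let $\mathsf H$ and $\mathsf h$ denote entropy and differential entropy.

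We use two standard maximum-entropy facts. A sequence $Q$ of power $O(P)$ has $\mathsf h(Q)\lesssim\Lambda$ and $\mathsf H(\lfloor Q\rfloor)\lesssim\Lambda$. If $Q$ can be estimated from $Q'$ with bounded mean-square error, then $\mathsf h(Q|Q')$ and $\mathsf H(\lfloor Q\rfloor|Q')$ are at most a constant per symbol.

*Step 1: One run.* Define

$$\Theta=\sum_i\mathsf h(Y_i)-\mathsf h(Y),\qquad \Xi=I(Z_S;Y).$$

The messages $W$, the noise $Z_S$ and the past of $Y$ determine $X_S[t]$ and $X[t]$. Hence $\mathsf h(Y|W,Z_S)=\mathsf h(Z)$. Since $W$ and $Z_S$ are independent, it follows that $\mathsf h(Y)\ge\mathsf h(Z)+\Xi+I(W;Y)$. Fano's inequality gives $I(W;Y)\ge I(W;Y_D)\gtrsim(K-\delta)\Lambda$, so

$$\Theta+\Xi\lesssim\delta\Lambda. \tag{1}$$

Next, $I(W;Y_D|\bar X)\le\mathsf h(Y_D|\bar X)-\mathsf h(Z_D)\lesssim0$. Thus $\mathsf H(\bar X)\gtrsim(K-\delta)\Lambda$, and

$$\mathsf H(\bar X_1)+\mathsf H(\bar X_2)\gtrsim(2-\delta)\Lambda. \tag{2}$$

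For $V_k=\lfloor(GX)_k\rfloor$ we have $I(W_k;Y_{D_k}|V_k)\lesssim0$ in the same way. By Fano's inequality,

$$\mathsf H(W_k|V_k)\lesssim0. \tag{3}$$

Finally, let $\Delta=Y_S-B\bar X=B(X-\bar X)+Z_S$, which has bounded power. Since $X$ is a function of $Y$,

$$I(\Delta;Y)=\mathsf h(\Delta)-\mathsf h(Z_S|Y)\lesssim\Xi. \tag{4}$$

Note that $X_{S_k}[t]$ is a function of $W_k$, $\Delta$ and $\bar X[1],\dots,\bar X[t-1]$.

*Step 2: Six runs.* Let $Y_*=(Y_3,\dots,Y_K)$ and $\omega=I(Y_1;Y_2|Y_*)$. We construct $\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3$ such that $(\alpha_i,\beta_j,Y_*)$ has the law of $(Y_1,Y_2,Y_*)$ whenever $i\ne j$. The construction is the one used in entropy proofs of Sidorenko-type inequalities [18].

Given $Y_*$, draw a Markov chain $\alpha_1-\beta_2-\alpha_3-\beta_1$ with the required pairwise laws. Then draw $(\beta_3,\alpha_2)$ as a conditionally independent copy of $(\beta_2,\alpha_3)$ given $(\alpha_1,\beta_1,Y_*)$.

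With $\sigma=\mathsf h(Y_1|Y_*)+\mathsf h(Y_2|Y_*)$, the chain has conditional entropy $2\sigma-3\omega$. The six variables therefore have conditional entropy

$$2(2\sigma-3\omega)-\mathsf h(\alpha_1,\beta_1|Y_*)\ge3\sigma-6\omega .$$

So, given $Y_*$, their divergence from the product of their marginals is at most $6\omega$.

Let $a_i$ be the sequence that relay 1 sends on receiving $\alpha_i$, and $b_j$ the sequence that relay 2 sends on receiving $\beta_j$. Let $\bar{\mathbf X}$ collect the integer parts of these six sequences. By data processing,

$$\mathsf H(\bar{\mathbf X}|Y_*)\ge3\sum_{i=1}^2\big(\mathsf H(\bar X_i)-I(Y_i;Y_*)\big)-6\omega .$$

Since $I(Y_1;Y_*)+I(Y_2;Y_*)+\omega\le\Theta$, inequality (2) gives

$$\mathsf H(\bar{\mathbf X}|Y_*)\gtrsim(6-3\delta)\Lambda-6\Theta. \tag{5}$$

For each permutation $\pi=(i,j,k)$ of $(1,2,3)$, extend $Y^\pi=(\alpha_i,\beta_j,Y_*)$ to a full run of the code. Do this by drawing its messages and noises from their conditional law given $Y^\pi$, independently for different $\pi$. Let $\mathbf V$, $\mathbf W$ and $\boldsymbol\Delta$ collect $V_k^\pi$, $W_k^\pi$ and $\Delta^\pi$, where $k$ is the last entry of $\pi$. By conditional independence and (4),

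$$I(\bar{\mathbf X};\boldsymbol\Delta|Y_*)\le\sum_\pi I(\Delta^\pi;Y^\pi)\lesssim6\Xi. \tag{6}$$

*Step 3: Linear identities.* Up to rounding and a function of $Y_*$, the sequence $V_k^\pi$ equals $\phi_\pi=G_{k1}a_i+G_{k2}b_j$. These six forms satisfy

$$\sum_\pi\operatorname{sgn}(\pi)\,G_{j1}G_{i2}\,(G_{k1}a_i+G_{k2}b_j)=0. \tag{7}$$

Indeed, exchanging $j$ and $k$ cancels the terms in $a_i$, and exchanging $i$ and $k$ cancels those in $b_j$. Any five entries of $\mathbf V$, together with $Y_*$, thus determine the sixth up to bounded error, so

$$\mathsf H(\mathbf V|Y_*)\lesssim5\Lambda. \tag{8}$$

The pairs $(a_i,b_j)$ with $i\ne j$ form a connected hexagon, so the common kernel of the $\phi_\pi$ in $\mathbb R^6$ has dimension at most one. With $\lambda_k=G_{k1}/G_{k2}$, it is spanned by

$$a_i=\lambda_i,\qquad b_j=-\lambda_1\lambda_2\lambda_3/\lambda_j. \tag{9}$$

Put $F=H^{-1}$ and $C=-FE$, so that $X_S=FY+CX-FZ$. Identity (7), with $F$ in place of $G$, eliminates all $\alpha_i$ and $\beta_j$ from

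$$\sum_\pi\operatorname{sgn}(\pi)F_{j1}F_{i2}\,X^\pi_{S_k}. \tag{10}$$

Up to a function of $Y_*$ and noise of bounded power, (10) therefore equals

$$\psi=\sum_\pi\operatorname{sgn}(\pi)F_{j1}F_{i2}\,(C_{k1}a_i+C_{k2}b_j).$$

The value of $\psi$ at (9) is the determinant of the $3\times3$ matrix with rows

$$(\lambda_kF_{k2},\ F_{k1},\ C_{k1}-\lambda_kC_{k2}),\qquad k=1,2,3.$$

This is a nonzero polynomial in $(F,\lambda,E)$. To see this, set all entries of $E$ other than $E_{21}$ and $E_{12}$ to zero. Take $(F_{k1},F_{k2},\lambda_k)=(1,0,0),(0,1,0),(0,1,1)$ for $k=1,2,3$. The determinant is then $-E_{21}$, whatever the value of $E_{12}$. Hence, for almost all gains, $\psi$ and the $\phi_\pi$ together determine a vector in $\mathbb R^6$.

*Step 4: Causal reconstruction.* Suppose we know $Y_*,\boldsymbol\Delta,\mathbf V,\mathbf W$ and the values of $\bar{\mathbf X}$ before time $t$. Then we can compute each $X^\pi_{S_k}[t]$ in (10). By Step 3, we can estimate all six values $a_i[t],b_j[t]$ with bounded mean-square error. The chain rule over $t$ gives

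$$\mathsf H(\bar{\mathbf X}|Y_*,\boldsymbol\Delta,\mathbf V,\mathbf W)\lesssim0 .$$

Together with (3), (6) and (8), this yields $\mathsf H(\bar{\mathbf X}|Y_*)\lesssim5\Lambda+6\Xi$. Comparing with (5) and using (1),

$$\Lambda\lesssim3\delta\Lambda+6(\Theta+\Xi)\lesssim9\delta\Lambda .$$

Thus $\sum_kR_k\le(K-\frac19)\frac12\log P+O(1)$. ∎

## VI. Conclusions

For almost all gains, a network with four complete hops in series achieves its cut-set DoF region under any pattern of overhearing. In the $K\times K\times K$ network of Corollary 2, overhearing among the sources recovers the DoF lost to interference among the relays, while overhearing the relays alone cannot recover all of them.

Two questions remain open: whether three complete hops always suffice, and the exact DoF in Theorem 3. Our results concern DoF only. As with other alignment schemes, the constructions need exact channel knowledge and very high power.

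## VII. Appendix: Achievability proof details

### A. Virtual schemes

Let $\mathcal F=\mathbb Q(t_1,\dots,t_m)$ be a field of rational functions. A *virtual scheme* for a set $\mathcal I$ of flows consists of the following data.

- For $j=0,1$, a vector $g^j\in\mathcal F[[\epsilon]]^m$ of virtual gains. Tied links share an entry. We put $g_{uv}=\operatorname{diag}(g^0_{uv},g^1_{uv})$.
- For each node $v$, a $2\times2$ matrix $A_v$ with entries in $\epsilon\,\mathbb Q[\epsilon]$.
- For each $k\in\mathcal I$, an integer $\tau_k\ge0$.

Inputs $s_k\in\mathcal F[[\epsilon]]^2$ determine signals recursively through

$$\eta_v=\sum_{u\to v}g_{uv}\xi_u,\qquad 
\xi_v=\begin{cases}A_v\eta_v+\epsilon^{\tau_k}s_k,&v=S_k,\ k\in\mathcal I,\\ A_v\eta_v,&\text{otherwise.}\end{cases}$$

**Lemma 1.** Suppose that a virtual scheme has the following two properties.

1. For each $j$, the constant terms $g^j(0)$ generate the field $\mathcal F$.
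2. There are integers $\rho_k\ge0$ and a matrix $C\in GL_2(\mathbb Q)$ such that $\eta_{D_k}=\epsilon^{\rho_k}Cs_k$ for all inputs and all $k\in\mathcal I$.

Then, for almost all $h$, the indicator vector of $\mathcal I$ lies in $\mathcal D$. This also holds if the graph has self-loops.

*Proof.* Let $\mu(\beta)=\binom{\beta+m}{m}$, and let $\|p\|$ be the largest absolute coefficient of a polynomial $p$. Call $x\in\mathbb R^m$ *good* if, for each $\beta$, there is $c>0$ such that

$$|p(x)|\ge c\,\|p\|^{-\mu(\beta)} \tag{11}$$

for all nonzero integer polynomials $p$ of degree at most $\beta$. Almost every $x$ is good. This is the Kleinbock–Margulis theorem [19, Theorem A] applied to the nonconstant monomials of degree at most $\beta$.

*Embeddings.* By Property 1, the $m$ entries of $z^j=g^j(0)$ are algebraically independent, and $t=r_j(z^j)$ for a birational map $r_j$ over $\mathbb Q$. Such a map is a diffeomorphism between open subsets of $\mathbb R^m$ of full measure. Hence, for almost all $h$, the points $h$, $r_0(h)$ and $r_1(h)$ are good. Fix such an $h$. The substitution $z^j\mapsto h$ defines a field embedding $\iota_j:\mathcal F\to\mathbb R$ with $\iota_j(t)=r_j(h)$.

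*Taylor shifts.* Let $\partial^\alpha$ denote partial derivatives in the coordinates $z^j$, acting coefficientwise on $\mathcal F[[\epsilon]]$. Define

$$\theta_jf=\sum_{\alpha\in\mathbb N^m}\frac{(g^j-z^j)^\alpha}{\alpha!}\,\partial^\alpha f .$$

The sum converges as a power series because $\epsilon$ divides $g^j-z^j$. By the Leibniz rule, $\theta_j$ is a ring homomorphism, and $\theta_jz^j=g^j$. It has the form $1+\sum_{n\ge1}\epsilon^n\mathcal L_n$, where each $\mathcal L_n$ is a linear differential operator of finite order with coefficients in $\mathcal F$. Its inverse has the same form, so both maps are causal.

*Transmission.* Use frames of $n_0$ pairs of slots. In sub-slot $j$ of pair $n$, for $0\le n<n_0$, node $v$ sends

$$\gamma\,\iota_j\big([\epsilon^n]\,\theta_j^{-1}\xi_v^j\big),$$

where $[\epsilon^n]$ extracts a coefficient and $\gamma$ is a common scale. Apart from noise, node $v$ then receives

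$$\gamma\,\iota_j\Big([\epsilon^n]\sum_uz^j_{uv}\,\theta_j^{-1}\xi_u^j\Big)=\gamma\,\iota_j\big([\epsilon^n]\,\theta_j^{-1}\eta_v^j\big).$$

Suppose that $v$ has decoded these field elements up to pair $n$. Applying $\theta_j$ gives it $\eta_v$ up to order $n$. Since $\epsilon$ divides $A_v$, it can then compute what it must send in pair $n+1$.

*Decoding.* Let the first $n_0$ coefficients of both components of each $s_k$ be integer polynomials in $t$, of degree at most $\beta$ and with coefficients in $[-Q,Q]$. Every field element sent or received in the frame is a sum of differential operators in $t$ applied to these polynomials. Only finitely many operators occur, and they do not depend on $\beta$ or $Q$.

Clear the denominators of these operators. We obtain an integer polynomial $q\ne0$ and an integer $b$, both independent of $\beta$ and $Q$, such that every element sent or received has the form

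$$p/q,\qquad p\in\mathbb Z[t],\quad\deg p\le\beta+b,\quad\|p\|\le c_1Q .$$

Here and below, the positive constants $c_i$ do not depend on $Q$ or $P$. The choice $\gamma=c_2\sqrt P/Q$ keeps all transmitted values in $[-\sqrt P,\sqrt P]$. Nodes clip to this interval, so the power constraint holds even after a decoding error.

By (11), distinct possible received values differ by at least $c_3\sqrt P\,Q^{-1-\mu(\beta+b)}$. Take

$$Q=\big\lfloor P^{1/(2\mu(\beta+b)+4)}\big\rfloor .$$

The minimum distance is then at least $c_3Q$, which tends to infinity. With nearest-point decoding, the probability of any error in a frame tends to zero as $P\to\infty$, uniformly over the inputs.

*Rate.* When no error occurs, $D_k$ recovers $2(n_0-\rho_k)$ of its polynomials, by Property 2. Reset all nodes after each frame. Across frames, use independent random codebooks with uniform frame inputs. Each flow then sees a memoryless channel. Bounding its mutual information by Fano's inequality shows that all flows $k\in\mathcal I$ simultaneously achieve

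$$\frac{n_0-\rho_k}{n_0}\cdot\frac{\mu(\beta)}{\mu(\beta+b)+2}$$

DoF. Let $\beta\to\infty$ and then $n_0\to\infty$. ∎

### B. Choosing paths and delays

Call $\mathcal I$ *linked* if $\kappa(\mathcal I)=|\mathcal I|$.

**Lemma 2.** If the network has a complete hop, then $\mathcal D_{\rm cut}$ lies in the convex hull of the indicator vectors of linked sets.

*Proof.* Let $(\Omega,U,U')$ be the hop. Let $\kappa_1(\mathcal I)$ be the largest number of disjoint paths inside $\Omega$ from $S_{\mathcal I}$ to $U$. Let $\kappa_2(\mathcal I)$ be the corresponding number inside $\Omega^c$ from $U'$ to $D_{\mathcal I}$. Both are rank functions of matroids, namely gammoids [20].

Truncating paths at their first node in $U$, or at their last node in $U'$, shows that $\kappa\le\min(\kappa_1,\kappa_2)$. So $\mathcal D_{\rm cut}$ lies in the intersection of the two matroid polytopes. By Edmonds' theorem [20], this intersection is the convex hull of the indicators of common independent sets. Each such set is linked, because its two path systems can be joined through $U\times U'$. ∎

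It now suffices to give a virtual scheme for each nonempty linked set $\mathcal I$. Put $\nu=|\mathcal I|$. Choose a system $\mathcal P$ of $\nu$ disjoint paths from $S_{\mathcal I}$ to $D_{\mathcal I}$ with the fewest nodes. All other nodes stay silent, and we delete them.

Call the interior nodes of the paths *relays*. The *transmitters* are the relays and $S_{\mathcal I}$, and the *receivers* are the relays and $D_{\mathcal I}$. In this subsection and the next, only links from transmitters to receivers matter. We obtain delays from assignment duality, a standard device for polynomial matrices [21].

**Lemma 3.** There are nonnegative integers $\tau(u)$ for transmitters and $\rho(v)$ for receivers such that:

- $\tau(u)\ge\rho(v)$ on every link $u\to v$, with equality on the links of $\mathcal P$;
- $\tau(v)\ge\rho(v)+1$ at every relay.

*Proof.* Form a bipartite graph between transmitters and receivers. Include an edge of weight 0 for each link, and an edge $(v,v)$ of weight 1 for each relay.

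Following any perfect matching from the sources produces $\nu$ disjoint paths to $D_{\mathcal I}$. By minimality, these paths cover all nodes, so the matching has no edge $(v,v)$. Thus the matching given by $\mathcal P$ has maximum weight.

By Egerváry's theorem [20], there are integers such that $\tau(u)-\rho(v)$ is at least the weight of each edge $(u,v)$, with equality on $\mathcal P$. Adding a constant makes them nonnegative. ∎

Call a link *tight* if $\tau(u)=\rho(v)$. Since $\tau$ strictly increases along tight links between transmitters, the tight links form an acyclic graph.

**Lemma 4.** Let $(\Omega,U,U')$ be a complete hop. After the deletion, $|U|=|U'|=\nu$. All links in $U\times U'$ are tight, and they are the only tight links that start in $U$ or end in $U'$. No tight link enters $\Omega$.

*Proof.* On each path, the first node in $U$ precedes the last node in $U'$. These two nodes are joined by a link, so by minimality they are consecutive. The path stays in $\Omega$ up to the first and stays outside $\Omega$ from the second onward. Hence it meets each of $U$ and $U'$ exactly once.

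If $u\to v$ and $u'\to v'$ are two crossing links of $\mathcal P$, then $\tau(u)\ge\rho(v')=\tau(u')$. By symmetry, $\tau$ on $U$ and $\rho$ on $U'$ take one common value $\tau^*$. Following the paths shows that every receiver in $\Omega$ has $\rho<\tau^*$, and every transmitter outside $\Omega$ has $\tau>\tau^*$. The claims follow. ∎

### C. Proof of Theorem 2(a) and (b)

Source $S_k$ sends $\epsilon^{\tau(S_k)}s_k$, and the destinations are silent. Relay $v$ uses $A_v=\epsilon^{\tau(v)-\rho(v)}C_v$, with $C_v\in GL_2(\mathbb Q)$ specified below. Then

$$\eta_{D_k}=\epsilon^{\rho(D_k)}(\mathcal Ts)_k .$$

Here the $2\nu\times2\nu$ matrix $\mathcal T$ is a sum over walks from sources to destinations through relays. Each link of a walk contributes $\epsilon^{\tau(u)-\rho(v)}g_{uv}$, and each relay contributes $C_v$. Every relay delays by at least one step, so each coefficient of $\mathcal T$ involves finitely many walks. The constant term $\mathcal T_0$ involves only tight paths.

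We will make $\mathcal T$ equal to $C\otimes\mathbf 1_\nu$ for an invertible rational $2\times2$ matrix $C$. We abbreviate $C\otimes\mathbf 1_\nu$ to $C$, and $\mathbf 1_2\otimes M$ to $M$ for a $\nu\times\nu$ matrix $M$. Matrices of these two kinds commute.

Set $g^0(0)=t$. Set $g^1(0)=t$ as well, except on two complete hops specified below. Let $H_i=\operatorname{diag}(H_i^0,H_i^1)$ be the constant terms on the $i$th chosen hop, and write $T_i=H_i^0$ for its matrix of indeterminates.

Let $\Pi_i$ be the $\nu\times\nu$ matrix obtained by summing products of indeterminates over the tight paths from $U_i'$ to $U_{i+1}$. For $\Pi_0$ the paths start at the sources, and for the last $\Pi_i$ they end at the destinations. Paths of length zero are allowed. By Lemma 4, the $\Pi_i$ involve no indeterminate of the chosen hops, even when links are tied.

Each $\Pi_i$ is invertible over $\mathcal F$. Indeed, setting the indeterminates on $\mathcal P$ to 1 and all others to 0 makes it a permutation matrix. Ties do not affect this, because the reverse of a tight link is not tight.

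*Case (a): Constant term.* Let $N=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Take $C_v=N$ on $U_1'$ and $U_3'$, $C_v=J$ on $U_2'$, and the identity elsewhere. By Lemma 4,

$$\mathcal T_0=(\Pi_4H_4\Pi_3)\,N\,(H_3\Pi_2JH_2)\,N\,(\Pi_1H_1\Pi_0). \tag{12}$$

Put $M=(\Pi_4T_4\Pi_3)^{-1}(\Pi_1T_1\Pi_0)^{-1}$, and choose

$$H_2^1=(T_3\Pi_2)^{-1}M,\qquad H_3^1=M(\Pi_2T_2)^{-1}. \tag{13}$$

Then

$$H_3\Pi_2JH_2=\operatorname{diag}(T_3\Pi_2H_2^1,\ H_3^1\Pi_2T_2)\,J=MJ,$$

so $\mathcal T_0=NJN$. Neither $M$ nor $\Pi_2$ involves $T_2$ or $T_3$. Equations (13) can therefore be solved rationally for $T_2$ and $T_3$. So $g^1(0)$ generates $\mathcal F$, and Property 1 holds.

*Case (a): Higher orders.* Let $\mathcal L$ be the derivative of (12), at the chosen point, with respect to $(H_4^0,H_3^0,H_3^1,H_1^0)$. It has the form $\sum_{i=1}^4B_i\otimes\Delta_i$, where $\Delta_i$ is the $i$th variation multiplied on both sides by invertible matrices. With $e_0=\operatorname{diag}(1,0)$ and $e_1=\operatorname{diag}(0,1)$, the matrices $B_i$ are

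$$e_0NJN=\begin{pmatrix}1&2\\0&0\end{pmatrix},\qquad Ne_0JN=\begin{pmatrix}0&1\\0&0\end{pmatrix},$$

$$Ne_1JN=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad NJNe_0=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

They are linearly independent, so $\mathcal L$ maps onto all $2\nu\times2\nu$ matrices over $\mathcal F$.

We now argue as in Hensel's lemma, starting from constant virtual gains. Suppose that, for some $n\ge1$,

$$\mathcal T\equiv NJN+\epsilon^n\mathcal R\pmod{\epsilon^{n+1}}.$$

Adding $\epsilon^nx$ to the four gain matrices changes $\mathcal T$ by $\epsilon^n\mathcal L(x)$ modulo $\epsilon^{n+1}$. Any tied reverse links change too, but they are not tight and so contribute only at higher order. Choose $x$ with $\mathcal L(x)=-\mathcal R$.

Repeating this for every $n$ gives power series with unchanged constant terms and $\mathcal T=NJN$. Property 2 holds, and Lemmas 1 and 2 prove (a).

*Case (b).* Take $C_v=J$ at every relay. In a bipartite graph, the sides of a walk's endpoints fix the parity of its length. Since $U_1'$ and $U_2$ are on the same side, a path between them has an odd number of nodes. Hence, for fixed $a,b\in\{0,1\}$,

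$$\mathcal T_0=J^a\,\Pi_2\,(H_2\Pi_1JH_1)\,\Pi_0\,J^b .$$

By the same parity argument, every coefficient of $\mathcal T$ is $J^{a+b+1}$ times a block diagonal matrix.

Put $M=\Pi_2^{-1}\Pi_0^{-1}$, and choose $H_1^1=(T_2\Pi_1)^{-1}M$ and $H_2^1=M(\Pi_1T_1)^{-1}$. As in case (a), Property 1 holds and $\mathcal T_0=J^{a+b+1}$.

The derivative of $\mathcal T_0$ with respect to $(H_2^0,H_2^1)$ maps onto the space of block diagonal matrices multiplied by $J^{a+b+1}$. This space contains every error term $\mathcal R$. The same iteration therefore gives $\mathcal T=J^{a+b+1}$, and Lemmas 1 and 2 prove (b). ∎

### D. Proof of Theorem 2(c)

Let $\mathcal I$ be linked and nonempty, with $\nu=|\mathcal I|$. Keep its sources, its destinations and $\nu$ nodes of each relay layer. Delete the other nodes and all links leaving the destinations.

Give every node of $\mathcal V_0$ and $\mathcal V_1$ a self-loop. A node can simulate a self-loop of any gain by adding a multiple of its own signal to its observation. By Fubini's theorem, a result for almost all gains of the enlarged network implies one for almost all original gains.

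Let $H_\ell$ be the virtual gains of hop $\ell$, and let $E_0,E_1$ be those within $\mathcal V_0,\mathcal V_1$. Each consists of two full $\nu\times\nu$ blocks. Superscripts indicate sub-slots and are read modulo 2.

Fill $H_{L-1}^0,H_{L-1}^1,E_1^0,E_1^1$ with distinct indeterminates. Give every remaining free gain outside $H_L$ and $E_0$ one indeterminate, used in both sub-slots. This uses exactly $m$ indeterminates, and it remains to choose $H_L$ and $E_0$.

Put $\zeta=\epsilon J$. Every relay sends $\zeta\eta_v$, and the sources send $\xi_S=s+\zeta\eta_S$. For a block diagonal matrix $M$, write $M^*=JMJ$. Then $M\zeta=\zeta M^*$ and $\zeta^2=\epsilon^2$. Summing over walks from the sources through the relays therefore gives

$$\xi_{\mathcal V_{L-1}}=\zeta^{L-1}(\Psi_0+\zeta\Psi_1)\,\xi_S,\qquad 
\eta_S=E_0\xi_S+\zeta(\Phi_0+\zeta\Phi_1)\,\xi_S .$$

The power series $\Psi_0,\Psi_1,\Phi_0,\Phi_1$ are block diagonal and do not depend on $H_L$ or $E_0$. The constant term of $\Psi_0$ comes from the walks that use only forward links. Its blocks are $H_{L-1}^{j+L-2}\cdots H_2^{j+1}H_1^j$, so $\Psi_0$ is invertible.

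With $G=J^{L-1}H_LJ^{L-1}$, we obtain

$$s=\big[(1-\epsilon^2\Phi_0)-\zeta(E_0+\epsilon^2\Phi_1)\big]\xi_S,\qquad 
\eta_D=\zeta^{L-1}\big[G\Psi_0+\zeta G^*\Psi_1\big]\xi_S .$$

Choose the block diagonal matrices

$$G=(1-\epsilon^2\Phi_0)\Psi_0^{-1},\qquad E_0=-G^*\Psi_1-\epsilon^2\Phi_1 .$$

The two brackets are then equal. Hence $\eta_D=\epsilon^{L-1}J^{L-1}s$, which is Property 2.

It remains to check Property 1. The constant term of $\Psi_1$ comes from walks that take exactly one step within a relay layer and otherwise move forward. Separating those that take this step in $\mathcal V_1$, we find

$$H_L^j(0)=\big(H_{L-1}^{j+1}H_{L-2}\cdots H_1\big)^{-1},$$

$$E_0^j(0)=-(H_1^{j+1})^{-1}E_1^{j+1}H_1^j+R^j .$$

In the first formula, the factors after $H_{L-1}^{j+1}$ are the same in both sub-slots, and they are absent when $L=2$. In the second, $R^j$ involves neither $E_1^0$ nor $E_1^1$.

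The gains of sub-slot $j$ directly include every indeterminate except those of $H_{L-1}^{j+1}$ and $E_1^{j+1}$. The first formula recovers $H_{L-1}^{j+1}$, and the second then recovers $E_1^{j+1}$. Thus $g^j(0)$ generates $\mathcal F$, and Lemmas 1 and 2 prove (c). ∎
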